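\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amstext,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}

\def\S{\mathbb{S}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\M{\mathbb{M}}
\def\OO{\mathbb{O}}
\def\HH{\mathbb{H}}
\def\P{\mathbb{P}}
\def\C{\mathbb{C}}
\def\B{\mathcal{B}}
\def\E{\mathsf{E}}
\def\eps{\varepsilon}

\begin{document}

\title{Equilibria in Semi-Uniform Feller Stochastic Games\\ with Shared Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with general-sum stochastic games with finitely many players, a hidden Borel state, compact action sets, and continuous rewards with summable bounds. Each signal can be shown to any group of players, with delays that may be random and controlled, and the players have perfect recall. We assume that the transition probabilities are semi-uniform Feller and that the signals generated at one epoch have a joint density with respect to a product measure. Nash equilibria need not exist, even with two players and one public signal. We prove that they do exist once every signal available to more than one player is accompanied by an independent uniform random number, visible exactly when the signal is visible. If these signals are atomless, the resulting equilibrium outcomes are precisely the limits of outcomes of $\eps$-equilibria of the original game as $\eps\to0.$ The continuity assumption is exact: every kernel that is not semi-uniform Feller drives a game without an equilibrium.
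\\
\textbf{Keywords} Stochastic game; incomplete information; semi-uniform Feller; Nash equilibrium; exchangeable array.\\
{\bf AMS(2020) subject classification:} Primary 91A15, Secondary 60B10, 60G09, 91A27
\end{abstract}

\section{Introduction}\label{intro}

This paper is about Nash equilibria of stochastic games in which the state is hidden and the players observe overlapping collections of signals. States and signals take values in Borel subsets of Polish spaces, and the only continuity required of the dynamics is semi-uniform Feller continuity.

This property was introduced by Feinberg, Kasyanov, and Zgurovsky \cite{FKZ} for problems with one decision maker. It combines weak continuity of the law of the next hidden state with continuity in total variation of the law of the next observation. It covers the earlier conditions of \cite{FKZ16,KSY}, it passes from a model to the corresponding model with belief states, and in this way it yields optimal policies \cite{FKZSIAM}. We ask what it yields for several decision makers with different information and different objectives. The reduction to belief states is then unavailable, since the beliefs of a player depend on the strategies of the others.

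The known theorems on exact equilibria with continuous signals concern special information structures. Milgrom and Weber \cite{MW} and Balder \cite{Ba} assume that the joint law of the players' information is absolutely continuous with respect to a product measure; see \cite{FM} for multistage conditions of this kind. This excludes an atomless signal known to two players. At the other extreme, the whole past is public in \cite{MP,NR,HRR,Du,HS}, and several of these results use public randomization or noise. Jacobovic, Levy, and Solan \cite{JLS} treat one-stage games with nested information and finite action sets, and the recent preprint \cite{Del} addresses delayed sharing by dynamic programming. For finite-horizon games with overlapping observations, including exactly observed actions, Myerson and Reny \cite{MR} obtain refined $\eps$-equilibria.

The obstacle to letting $\eps\to0$ is well known. Two players who see the same atomless signal can correlate their actions by means of its remote digits. In the limit the digits disappear, while the correlation stays. This effect is called strategic entanglement in \cite{MR}. It also appears in team problems \cite[Remark~3.1]{GYBL}; see \cite{Yu,Sa} for existence results there. When different groups see different signals at different times, the limit contains correlations that are known to some players, hidden from others, and possibly disclosed later.

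We describe these correlations for games with finitely many players, perfect recall, compact action sets, continuous rewards with summable bounds, and semi-uniform Feller transition probabilities. We also assume that the signals of each epoch have a joint density with respect to a product measure, which is automatic if there is one signal per epoch. Let us attach a \emph{tag}, that is, an independent uniform random number, to every signal that more than one player can see. Our main result is that the tagged game has a Nash equilibrium, however the signals are distributed among the players. The tags cannot be omitted in general. When the tagged signals are atomless, the tags also add nothing beyond the limits of approximate equilibria of the original game. Finally, the existence of equilibria in all tagged games driven by a given kernel characterizes its semi-uniform Feller continuity. To our knowledge, no earlier theorem gives exact equilibria for arbitrary sharing of continuous signals with randomization of this kind. We make no claims about stationarity or about refinements of Nash equilibrium.

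The proofs use three known ideas. The change to independent observations is due to Witsenhausen \cite{Wi}. The passage to the limit through random arrays comes from the theory of Aldous \cite{Al} and Hoover \cite{Ho} and from its use for graph limits \cite{Au,DJ}; Lemma~\ref{lem:CI} is a version of a standard step of that theory \cite[Chapter~7]{Ka05}. Addition of uniform variables modulo one is familiar from secret sharing and from jointly controlled lotteries \cite{AM}. The main new point is that the limit can be implemented by tags of individual signals without giving any player a better deviation.

A \emph{Borel space} is a Borel subset of a Polish space. For a Borel space $\S,$ we write $\B(\S)$ for its Borel $\sigma$-field, $\C(\S)$ for the set of bounded continuous real functions on $\S,$ and $\P(\S)$ for the set of probability measures on $\S$ with the topology of weak convergence. A \emph{uniform} variable is uniformly distributed on $[0,1].$ For a family $(y_k)$ and a set of indices $J$ we put $y_J:=(y_k)_{k\in J}.$ For every stochastic kernel $\kappa$ on a Borel space there is a measurable mapping $g$ such that $g(s,\eta)$ has the law $\kappa(\,\cdot\,|s)$ for all $s$ when $\eta$ is uniform \cite[Lemma~3.22]{Ka02}. We refer to this as \emph{sampling from $\kappa$ by means of $\eta.$}

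\begin{definition}\label{def:suf}{\rm(\cite[Definition~1]{FKZ})}
Let $\S_1,\S_2,\S_3$ be Borel spaces. A stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3$ is \emph{semi-uniform Feller} if for every $f\in\C(\S_1)$ the signed measure
\[
\Psi_f(B|s):=\int_{\S_1\times B}f(s_1)\Psi(ds_1,ds_2|s),\qquad B\in\B(\S_2),
\]
depends on $s\in\S_3$ continuously in the total variation norm.
\end{definition}

Section~\ref{sec:lim} defines information patterns and strategies and states a compactness result, Theorem~\ref{th:lim}, which involves no states or rewards. Section~\ref{sec:games} contains the results on games. Theorem~\ref{th:main} establishes the existence of equilibria, Example~\ref{ex} shows that tags are needed, Theorem~\ref{th:closure} identifies the limits of approximate equilibria, and Theorem~\ref{th:nec} characterizes semi-uniform Feller kernels. Section~\ref{sec:appl} gives applications, and Section~\ref{sec:proofs} contains the proofs of the four theorems.

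\section{Limits of Strategies Based on Shared Signals}\label{sec:lim}

There are $N$ players and epochs $t=0,1,\ldots.$ At epoch $t$ player $i$ chooses an action $a^i_t$ from a nonempty compact metric space $\A^i_t.$ Before that, two kinds of data are generated:
\begin{itemize}
\item a \emph{message} $m^i_t$ for each player $i,$ from a finite or countable set $\M^i_t;$
\item \emph{signals} $y_k,$ $k\in K_t,$ from Borel spaces $\Y_k.$ The index sets $K_t$ are finite, disjoint, and possibly empty.
\end{itemize}
Let $K:=\cup_tK_t,$ $\A_t:=\prod_i\A^i_t,$ and $\M_t:=\prod_i\M^i_t.$ The \emph{observation} at epoch $t$ is
\[
o_t:=(m_t,y_{K_t})\in\OO_t:=\M_t\times\prod_{k\in K_t}\Y_k .
\]
Only the $\sigma$-fields of these spaces matter for our assumptions; note that Definition~\ref{def:suf} does not involve the topology of $\S_2.$ Every Borel space is Borel isomorphic to a compact metric space, so we assume from now on that all $\M^i_t$ and $\Y_k$ are compact. Then $\HH:=\prod_t(\OO_t\times\A_t)$ is compact and metrizable.

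A \emph{node} of player $i$ at epoch $t$ is a sequence of messages $e=(m^i_0,\ldots,m^i_t).$ Nodes of different players are regarded as different objects.

\begin{definition}
An \emph{information pattern} assigns to each node $e$ at each epoch $t$ a set $I(e)\subseteq K_0\cup\ldots\cup K_t$ of \emph{visible} signals, so that $I(e)\subseteq I(e')$ whenever $e'$ extends $e.$ A signal is \emph{shared} if it is visible at nodes of at least two different players.
\end{definition}

Thus a player knows her own messages, these messages determine which signals she sees, and she forgets nothing. Let an information pattern be fixed. Each player $i$ has a private uniform variable $u^i,$ and each shared signal $y_k$ has a uniform \emph{tag} $\omega_k.$ All these variables are independent.

\begin{definition}
A \emph{strategy} of player $i$ specifies, for each of her nodes $e$ at each epoch $t,$ an action $\pi_e\in\A^i_t$ as a Borel function of $(u^i,y_{I(e)}).$ In a \emph{tagged strategy} this function may also depend on the tags of the shared signals from $I(e).$
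\end{definition}

A player can recompute her past actions, so these definitions cover behavior strategies with perfect recall. Let $\Pi^i\subseteq\hat\Pi^i$ be the sets of strategies and of tagged strategies of player $i.$ A \emph{(tagged) profile} $\pi$ consists of one (tagged) strategy for each player. We write $\pi|\psi$ for the profile in which the strategy of player $i$ is replaced with $\psi\in\hat\Pi^i.$

Fix \emph{reference measures} $\mu_t\in\P(\M_t)$ and $\lambda_k\in\P(\Y_k).$ The \emph{reference law} $L(\pi)\in\P(\HH)$ of a tagged profile $\pi$ is the law of $(o_t,a_t)_{t\ge0}$ when the actions are chosen according to $\pi,$ the variables $m_t$ and $y_k$ have the laws $\mu_t$ and $\lambda_k,$ and all $m_t,y_k,u^i,\omega_k$ are independent. For a bounded Borel function $w$ on $\HH$ let
\[
w[\pi]:=\int_\HH w\,dL(\pi).
\]

\begin{theorem}\label{th:lim}
For every sequence of profiles there exist a subsequence $\{\pi^{(n)}\}$ and a tagged profile $\hat\pi$ such that
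\begin{itemize}
\item[{\rm(a)}] $L(\pi^{(n)})$ converges weakly to $L(\hat\pi);$
\item[{\rm(b)}] for each player $i$ and each $w\in\C(\HH),$
\begin{equation}\label{eq:br}
\sup_{\psi\in\hat\Pi^i}w[\hat\pi|\psi]\le\liminf_{n\to\infty}\,\sup_{\psi\in\Pi^i}w[\pi^{(n)}|\psi].
\end{equation}
\end{itemize}
\end{theorem}

Theorem~\ref{th:lim} is proved in Section~\ref{sec:proofs}. Statement (a) says that tags reproduce all the correlation that survives in the limit. Statement (b) says that a player who sees her tags cannot do better than she could along the sequence.

\section{Equilibria of Games with Semi-Uniform Feller Transition Probabilities}\label{sec:games}

A \emph{game} $G$ consists of the spaces and the information pattern from Section~\ref{sec:lim} together with the following objects:
\begin{itemize}
\item Borel spaces $\X_t$ of hidden states;
\item an initial law $P_0\in\P(\X_0\times\OO_0)$ and, for $t\ge1,$ stochastic kernels $P_t$ on $\X_t\times\OO_t$ given $\X_{t-1}\times\A_{t-1};$
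\item one-step rewards $r^i_t:\X_t\times\A_t\to\mathbb R.$
\end{itemize}
In statements about all the measures $P_t(\,\cdot\,|x,a),$ $t\ge0,$ the arguments are to be omitted for $t=0.$

Given a tagged profile $\pi,$ the variables $u^i$ and $\omega_k$ are drawn first. Then, successively in $t,$ the pair $(x_t,o_t)$ is drawn from $P_t(\,\cdot\,|x_{t-1},a_{t-1}),$ and $a_t$ is chosen according to $\pi.$ The \emph{outcome} of $\pi$ is the law of $(x_t,a_t)_{t\ge0},$ and the payoff of player $i$ is
\[
v^i(\pi):=\E^\pi\sum_{t=0}^\infty r^i_t(x_t,a_t).
\]
The state may contain the observations, so rewards can depend on them. The tags influence the play only through the actions.

A profile $\pi$ is an \emph{$\eps$-equilibrium of $G$} if $v^i(\pi|\psi)\le v^i(\pi)+\eps$ for all $i$ and all $\psi\in\Pi^i.$ For $\eps=0$ it is a \emph{Nash equilibrium}. The \emph{tagged game} $\hat G$ is the same game with the strategy sets $\hat\Pi^i.$

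\begin{Assumption}\label{A1}
For each player $i,$ the functions $r^i_t$ are continuous and $\sum_t\sup|r^i_t|<\infty.$
\end{Assumption}

\begin{Assumption}\label{A2}
{\rm(i)} The kernels $P_t,$ $t\ge1,$ are semi-uniform Feller.

{\rm(ii)} For all $t\ge0$ and all $(x,a),$ the law of $y_{K_t}$ under $P_t(\,\cdot\,|x,a)$ is absolutely continuous with respect to the product of its marginals.
\end{Assumption}

Assumption~\ref{A1} covers discounted and finite-horizon games with bounded continuous rewards. Assumption~\ref{A2}(ii) holds if the law in question has a density with respect to some product of $\sigma$-finite measures, in particular, if $K_t$ has at most one element. It restricts how signals are generated and says nothing about who sees them. The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{A1} and \ref{A2} hold. Then, for every information pattern, the tagged game $\hat G$ has a Nash equilibrium, and the game $G$ has an $\eps$-equilibrium for each $\eps>0.$
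\end{theorem}

Theorem~\ref{th:main} is proved in Section~\ref{sec:proofs}. The next example shows that $G$ itself may have no Nash equilibrium. As in the example of Levy and McLennan \cite{LM} for stationary equilibria, the incentive constraints force the play at almost every value of the signal to a point outside a nonconvex set of local equilibria.

\begin{example}\label{ex}
{\rm
There are two players and no messages. At epoch 0 player 1 chooses $(\sigma,c)\in\{-1,1\}\times[0,1].$ At epoch 1 both players see a uniform signal $y$ independent of this choice, and the state is $x_1=(\sigma,c,y).$ Then player 1 chooses $\alpha\in[-1,1],$ and player 2 chooses $\beta\in[-1,1].$ All other spaces are singletons, and the only nonzero rewards are
\[
r^1_1=-(\alpha-\beta)^2+\sigma\left[(1-\beta^2)e^{-cy}-\beta e^{cy}\right],\qquad
r^2_1=-(\alpha-\beta)^2+2\beta\sigma e^{cy}.
\]
Assumptions~\ref{A1} and \ref{A2} hold; the kernel $P_1$ is semi-uniform Feller by the bounded convergence theorem.

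Suppose that $G$ has a Nash equilibrium. Let $\bar\alpha(y):=\E[\alpha|y],$ and consider the entire function $h(z):=\E[\sigma e^{cz}].$ The conditional expected reward of player 2 given $y$ is strictly concave in $\beta.$ Hence $\beta=b(y)$ almost surely, where $b(y)$ is the point of $[-1,1]$ nearest to $\bar\alpha(y)+h(y).$ The payoff of player 1 is therefore $-\E(\alpha-b(y))^2+\E[\sigma\Phi(c)],$ where
\[
\Phi(c):=\int_0^1\left[(1-b(y)^2)e^{-cy}-b(y)e^{cy}\right]dy .
\]
Since she plays a best response, $\alpha=b(y)$ almost surely, and
\begin{equation}\label{eq:ex}
\max_{c\in[0,1]}|\Phi(c)|=\E[\sigma\Phi(c)]=\int_0^1\left[(1-b(y)^2)h(-y)-b(y)h(y)\right]dy .
\end{equation}
The equality $\bar\alpha=b$ implies that $b(y)={\rm sign}\,h(y)$ for almost all $y$ with $h(y)\ne0.$ Either $h\equiv0,$ or $h$ has finitely many zeros in $[0,1].$ In both cases the right-hand side of \eqref{eq:ex} equals $-\int_0^1|h(y)|dy\le0.$ Thus $\Phi$ vanishes on $[0,1].$ But $\Phi(c)=\int_{-1}^1e^{cz}\varphi(z)dz,$ where $\varphi(z)=-b(z)$ for $z>0$ and $\varphi(z)=1-b(-z)^2$ for $z<0.$ By the uniqueness of Laplace transforms, $b=0$ and $b^2=1$ almost everywhere, which is impossible.

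In $\hat G$ the players can use the tag of $y$ to toss a fair coin and play $\alpha=\beta=\pm1$ accordingly. Together with $c=0$ and a fair private choice of $\sigma,$ this is a Nash equilibrium.\hfill$\Box$
}
\end{example}

\begin{remark}
{\rm Assumption~\ref{A2}(ii) cannot be dropped from Theorem~\ref{th:main}. Simon and Tomkowicz \cite{ST} construct a one-stage game with three players and finite action sets that has no $\eps$-equilibria in Borel strategies for small $\eps.$}
\end{remark}

The following theorem shows that the equilibria of $\hat G$ are closely tied to the original game.

\begin{theorem}\label{th:closure}
Let Assumptions~\ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[{\rm(i)}] If $\pi^{(n)}$ are $\eps_n$-equilibria of $G$ and $\eps_n\to0,$ then a subsequence of their outcomes converges weakly to the outcome of a Nash equilibrium of $\hat G.$
\item[{\rm(ii)}] Suppose, in addition, that for all $t$ and $(x,a)$ every shared signal from $K_t$ has an atomless law under $P_t(\,\cdot\,|x,a).$ Then the outcome of every Nash equilibrium of $\hat G$ is the weak limit of outcomes of $\eps_n$-equilibria of $G$ with $\eps_n\to0.$
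\end{itemize}
\end{theorem}

Theorem~\ref{th:closure} is proved in Section~\ref{sec:proofs}.

Now let $\Psi$ be an arbitrary stochastic kernel on $\S_1\times\S_2$ given $\S_3,$ where $\S_1,\S_2,\S_3$ are Borel spaces. We say that a game is \emph{driven by $\Psi$} if it has no messages, $K_0$ has at most one element, and at each epoch $t\ge1$ there is one signal $o_t\in\S_2,$ generated together with the state as follows:
\[
x_t=(x_{t-1},a_{t-1},s_1),\qquad (s_1,o_t)\ \text{has the law}\ \Psi(\,\cdot\,|F_t(x_{t-1},a_{t-1})).
\]
Here $F_t:\X_{t-1}\times\A_{t-1}\to\S_3$ are continuous mappings, and $\X_t=\X_{t-1}\times\A_{t-1}\times\S_1.$

\begin{theorem}\label{th:nec}
The following conditions are equivalent:
\begin{itemize}
\item[{\rm(a)}] the kernel $\Psi$ is semi-uniform Feller;
\item[{\rm(b)}] for every game $G$ driven by $\Psi$ and satisfying Assumption~\ref{A1}, the tagged game $\hat G$ has a Nash equilibrium;
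\item[{\rm(c)}] every one-player game driven by $\Psi$ and satisfying Assumption~\ref{A1} has an optimal strategy.
\end{itemize}
\end{theorem}

Theorem~\ref{th:nec} is proved in Section~\ref{sec:proofs}.

\section{Applications: Partially Observable Stochastic Games}\label{sec:appl}

Deterministic information patterns include public monitoring, private monitoring, and their combinations. They also include delayed sharing over a network, where a signal reaches each player after a delay equal to her distance from its source. Patterns that depend on messages include random losses of data, purchases of information, and voluntary disclosure of verifiable signals. In the last two cases a decision with finitely many values is recorded in the state and reported in a message. An action with a continuum of values can be monitored through noise, but in general it cannot be shown exactly without violating Assumption~\ref{A2}(i).

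In many models the dynamics is given by state kernels $T_t$ and observation kernels $Q_t,$ so that
\begin{equation}\label{eq:TQ}
P_t(dx',do|x,a)=Q_t(do|x')T_t(dx'|x,a),\qquad t\ge0,
\end{equation}
where $T_0$ is the law of the initial state. The two conditions below correspond to the conditions of \cite{FKZ16} and \cite{KSY} for one decision maker.

\begin{corollary}\label{cor:1}
Let Assumption~\ref{A1} and \eqref{eq:TQ} hold, and let one of the following conditions hold for all $t.$
\begin{itemize}
\item[{\rm(a)}] The kernel $T_t$ is weakly continuous, $Q_t$ is continuous in total variation, and the signals are independent under each measure $Q_t(\,\cdot\,|x').$
\item[{\rm(b)}] There are no messages, the signals of epoch $t$ are the coordinates of the state $x_t,$ and $T_t$ has a density, continuous in $(x,a),$ with respect to a fixed product of $\sigma$-finite measures.
\end{itemize}
Then $\hat G$ has a Nash equilibrium for every information pattern.
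\end{corollary}
\underline{Proof.} In case (a) the kernel $x'\mapsto\delta_{x'}\otimes Q_t(\,\cdot\,|x')$ is semi-uniform Feller by Definition~\ref{def:suf}. According to \cite[Theorem~5]{FKZ}, the integral of a semi-uniform Feller kernel with respect to a probability measure is semi-uniform Feller as a function of this measure. Substituting the measure $T_t(\,\cdot\,|x,a)$ gives Assumption~\ref{A2}(i). The laws of the signals at countably many points $x'$ that are dense in $\X_t$ are dominated by one product measure. By continuity, it dominates these laws for all $x',$ and hence their mixtures. This gives Assumption~\ref{A2}(ii). In case (b), Assumption~\ref{A2}(ii) is immediate, and $P_t$ is continuous in total variation by Scheff\'e's theorem. It remains to apply Theorem~\ref{th:main}.\hfill$\Box$

Condition (b) covers games on a network in which each player sees the local states of her neighbors without noise. In some games the tags are not needed or are already present.

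\begin{corollary}\label{cor:2}
The game $G$ itself has a Nash equilibrium in each of the following cases.
\begin{itemize}
\item[{\rm(i)}] Assumptions~\ref{A1} and \ref{A2} hold, and no signal is shared. The messages of different players may be arbitrarily correlated.
\item[{\rm(ii)}] The assumptions of Corollary~\ref{cor:1}{\rm(a)} hold, and $y_k=H_k(x_t)+\xi_k\in\mathbb R^{d_k}$ for $k\in K_t,$ where the $\xi_k$ are standard Gaussian vectors independent of each other and of $(x_t,m_t).$ For every shared signal, the values of $H_k$ lie in a proper linear subspace of $\mathbb R^{d_k}.$
\end{itemize}
\end{corollary}
\underline{Proof.} In case (i), $\hat G=G.$ In case (ii), delete from each shared signal its coordinate along a unit vector orthogonal to the subspace. The resulting game satisfies the assumptions of Corollary~\ref{cor:1}(a). The deleted coordinates are pure noise, and the normal distribution function turns them into tags. So $G$ is the tagged version of this game.\hfill$\Box$

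For example, the subspace condition holds if each shared signal consists of two independent Gaussian measurements of the same quantity.

\section{Proofs of Theorems~\ref{th:lim}, \ref{th:main}, \ref{th:closure}, and \ref{th:nec}}\label{sec:proofs}

We start with a construction and two lemmas needed for Theorem~\ref{th:lim}. Let a sequence of profiles $\pi^{(n)}$ be given. We regard $u^1,\ldots,u^N$ as $N$ additional signals $y_k,$ whose laws $\lambda_k$ are uniform, and denote the enlarged countable index set by $\bar K.$ For a node $e$ of player $i,$ let $J(e)$ be the set $I(e)$ together with the index of $u^i.$ For $k\in\bar K,$ put $J(k):=\{k\}$ and $\pi^{(n)}_k(y_k):=y_k.$ Let $D$ be the disjoint union of $\bar K$ and the set of all nodes. For every $d\in D,$ the mapping $\pi^{(n)}_d$ is a Borel function of $y_{J(d)}$ with values in a compact metric space that does not depend on $n.$

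Take independent variables $y_{k,l}$ with the laws $\lambda_k,$ where $k\in\bar K$ and $l\in\mathbb N_0:=\{0,1,\ldots\}.$ We call those with $l\ge1$ \emph{auxiliary}. Define the random array $Z^{(n)}$ by
\[
Z^{(n)}_{d,j}:=\pi^{(n)}_d\left((y_{k,j_k})_{k\in J(d)}\right),\qquad d\in D,\quad j\in\mathbb N_0^{J(d)}.
\]
It takes values in a compact metrizable space. We pass to a subsequence along which $Z^{(n)}$ converges in law to an array $Z.$ This is the subsequence in Theorem~\ref{th:lim}.

We write $Z_{d,0}$ for the entry with all $j_k=0.$ The \emph{zero set} of an entry $(d,j)$ is $\{k\in J(d):j_k=0\}.$ For a finite set $S\subseteq\bar K,$ let the \emph{block} $\zeta_S$ be the family, possibly empty, of all entries of $Z$ whose zero set equals $S.$ Put
\[
\zeta_{\le S}:=(\zeta_T)_{T\subseteq S},\qquad \zeta_{<S}:=(\zeta_T)_{T\subsetneq S}.
\]
The same notation with the superscript $(n)$ refers to $Z^{(n)}.$

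\begin{lemma}\label{lem:CI}
{\rm(i)} The family $(Z_{d,0})_{d\in D}$ is independent of $\zeta_\emptyset,$ and $Z_{k,0}$ has the law $\lambda_k$ for each $k\in\bar K.$

{\rm(ii)} For each nonempty finite set $S\subseteq\bar K,$ the block $\zeta_S$ is conditionally independent of $(\zeta_T)_{T\not\supseteq S}$ given $\zeta_{<S}.$
\end{lemma}
\underline{Proof.} (i) These properties hold for each $Z^{(n)},$ because $\zeta^{(n)}_\emptyset$ depends only on the auxiliary variables. They are preserved by convergence in law.

(ii) Let $\tau_k:\mathbb N_0\to\mathbb N_0,$ $k\in\bar K,$ be injections, and let $(\tau j)_k:=\tau_k(j_k).$ The array $(Z_{d,\tau j})_{d,j}$ has the same law as $Z,$ since this is true for each $Z^{(n)}.$

Let $g$ be a bounded Borel function of finitely many entries of $\zeta_S,$ and let $M$ be an upper bound for all the indices $j_k$ of these entries. For $k\in S,$ let $\tau_k$ be the identity. For $k\notin S,$ let $\tau_k$ be a bijection of $\mathbb N_0$ onto $\{1,2,\ldots\}$ that fixes $1,\ldots,M.$ Then $\tau$ fixes the entries on which $g$ depends. It replaces the zero set $T$ of any entry with $T\cap S,$ and it maps the entries whose zero sets do not contain $S$ \emph{onto} the entries whose zero sets are proper subsets of $S.$ Therefore,
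\[
\E[g\,|\,(\zeta_T)_{T\not\supseteq S}]\qquad\text{and}\qquad\E[g\,|\,\zeta_{<S}]
\]
have the same law, and thus the same $L^2$-norm. The second variable is an orthogonal projection of the first one, so they are equal almost surely.\hfill$\Box$

\begin{lemma}\label{lem:rep}
The array $Z$ can be realized together with uniform variables $\omega_k,$ $k\in\bar K,$ in such a way that $\zeta_\emptyset,$ all $y_k:=Z_{k,0},$ and all $\omega_k$ are independent, and for every finite set $J\subseteq\bar K$
\begin{itemize}
\item[{\rm(i)}] $\zeta_{\le J}$ is a Borel function of $(\zeta_\emptyset,y_J,\omega_J);$
\item[{\rm(ii)}] $\omega_J$ is conditionally independent of $Z$ given $\zeta_{\le J}.$
\end{itemize}
\end{lemma}
\underline{Proof.} Take independent $\zeta_\emptyset,$ $y_k,$ and $\omega_k$ with the required laws. Split the binary digits of $\omega_k$ to obtain independent uniform variables $\omega_{k,S}$ indexed by the finite sets $S\ni k.$ For nonempty finite $S$ put
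\[
\xi_S:=\sum_{k\in S}\omega_{k,S}\pmod 1 .
\]
These variables are independent and uniform. We define the blocks by induction on $|S|,$ using the conditional laws of the original array. For $S=\{k\},$ set $Z_{k,0}:=y_k,$ and sample the rest of $\zeta_{\{k\}}$ from its conditional law given $(\zeta_\emptyset,Z_{k,0})$ by means of $\xi_{\{k\}}.$ By Lemma~\ref{lem:CI}(i), this block has the correct conditional law given $\zeta_\emptyset.$ For $|S|\ge2,$ sample $\zeta_S$ from its conditional law given $\zeta_{<S}$ by means of $\xi_S.$

To see that the new array has the law of $Z,$ identify $\bar K$ with a subset of $\mathbb N_0,$ and list the finite sets $S$ in the increasing order of $\sum_{k\in S}2^k.$ All proper subsets of $S$ precede $S,$ and no set preceding $S$ contains $S.$ By Lemma~\ref{lem:CI}(ii), in the original array the conditional law of $\zeta_S$ given all preceding blocks is its conditional law given $\zeta_{<S}.$ The new array has the same conditional laws by construction.

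Statement (i) is clear from the construction. To prove (ii), consider
\[
V:=\left((y_k)_{k\notin J},\ (\xi_S)_{S\not\subseteq J}\right).
\]
For $S\not\subseteq J,$ the sum $\xi_S$ contains a term $\omega_{k,S}$ with $k\notin J,$ and this term occurs in no other sum. Hence $V$ is independent of $(\zeta_\emptyset,y_J,\omega_J).$ The inductive definition expresses $Z$ as a Borel function of $(\zeta_{\le J},V).$ In view of (i), the conditional law of $Z$ given $(\zeta_\emptyset,y_J,\omega_J)$ depends only on $\zeta_{\le J},$ which proves (ii).\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:lim}.} Until the last step, we allow a strategy to use, at a node $e,$ all the variables $(y_{J(e)},\omega_{J(e)}).$ We call such strategies \emph{fully tagged}. By Lemma~\ref{lem:rep}(i), for each node $e$ there is a Borel mapping $\phi_e$ with
\[
Z_{e,0}=\phi_e(\zeta_\emptyset,y_{J(e)},\omega_{J(e)}).
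\]
Every value $z$ of $\zeta_\emptyset$ thus defines a fully tagged profile $\pi^z:=(\phi_e(z,\cdot,\cdot))_e.$ We show that almost every $z$ is suitable.

\textit{Step 1: convergence.} Fix $w\in\C(\HH)$ and a player $i.$ Let $b=(b_e)$ be a family of actions indexed by the nodes of player $i,$ and let $m=(m_0,m_1,\ldots)$ be a sequence of messages. Let $h(m,Z,b)\in\HH$ be the point with the messages $m$ and the signals $Z_{k,0},$ $k\in K,$ in which, at the nodes $e$ determined by $m,$ player $i$ plays $b_e$ and the other players play $Z_{e,0}.$ With $\mu:=\otimes_t\mu_t,$ put
\[
U(Z,b):=\int w(h(m,Z,b))\,\mu(dm).
\]
The function $U$ is continuous by the bounded convergence theorem. Therefore,
\[
w[\pi^{(n)}]=\E\,U\big(Z^{(n)},(Z^{(n)}_{e,0})_e\big)\to\E\,U\big(Z,(Z_{e,0})_e\big).
\]
The last random variable is independent of $\zeta_\emptyset$ by Lemma~\ref{lem:CI}(i). Its conditional expectation given $\zeta_\emptyset=z$ is $w[\pi^z].$ Thus
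\begin{equation}\label{eq:s1}
w[\pi^z]=\lim_{n\to\infty}w[\pi^{(n)}]\quad\text{for almost all }z.
\end{equation}

\textit{Step 2: deviations that use the array.} Let $\beta_n:=\sup_{\psi\in\Pi^i}w[\pi^{(n)}|\psi]$ and $\beta:=\liminf_n\beta_n.$ For each node $e$ of player $i,$ let $\chi_e$ be a Borel function of $\zeta_{\le J(e)}$ with values in her action set at this node. We claim that, for every nonnegative continuous function $g,$
\begin{equation}\label{eq:s2}
\E\left[g(\zeta_\emptyset)\,U\big(Z,(\chi_e(\zeta_{\le J(e)}))_e\big)\right]\le\beta\,\E g(\zeta_\emptyset).
\end{equation}
Consider $Z^{(n)}$ first, and fix all the auxiliary variables. Then $\zeta^{(n)}_\emptyset$ is constant, and $\chi_e(\zeta^{(n)}_{\le J(e)})$ is a Borel function of $(y_{k,0})_{k\in J(e)}.$ These functions form a strategy from $\Pi^i.$ Hence \eqref{eq:s2} holds with $Z^{(n)}$ and $\beta_n$ in place of $Z$ and $\beta.$

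If each $\chi_e$ is continuous almost everywhere with respect to the law of $\zeta_{\le J(e)},$ then \eqref{eq:s2} follows by the continuous mapping theorem. The Borel sets whose boundaries are null for this law form an algebra that generates the Borel $\sigma$-field. So an arbitrary $\chi_e$ is a limit in probability of finite-valued mappings with level sets in this algebra, and such mappings are continuous almost everywhere. Since $U$ is bounded and continuous, \eqref{eq:s2} holds in general.

\textit{Step 3: deviations that use the tags.} Let $\psi$ be a fully tagged strategy of player $i.$ We simulate the tags that she sees. For her node $e,$ let $e^-$ be the node obtained by deleting the last message. For nodes at epoch 0, put $J(e^-):=\emptyset.$ Since $J(e^-)\subseteq J(e),$ Lemma~\ref{lem:rep}(ii) implies that the conditional law of $\omega_{J(e)}$ given $(Z,\omega_{J(e^-)})$ has the form
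\[
\kappa_e(\,\cdot\,|\zeta_{\le J(e)},\omega_{J(e^-)}).
\]
Take independent uniform variables $\eta=(\eta_e)_e$ that are independent of $Z.$ Successively in the epoch of $e,$ sample $\tilde\omega_e$ from $\kappa_e(\,\cdot\,|\zeta_{\le J(e)},\tilde\omega_{e^-})$ by means of $\eta_e.$ If $e_0,e_1,\ldots$ are the nodes of player $i$ along a sequence of messages $m,$ then, by induction on $t,$
\[
\big(Z,(\tilde\omega_{e_t})_{t\ge0}\big)\quad\text{and}\quad\big(Z,(\omega_{J(e_t)})_{t\ge0}\big)\quad\text{have the same law.}
\]
The point $h(m,Z,b)$ involves $b$ only at these nodes. Integrating over $m,$ we obtain
\[
\E\left[g(\zeta_\emptyset)U\big(Z,(\psi_e(y_{J(e)},\omega_{J(e)}))_e\big)\right]
=\E\left[g(\zeta_\emptyset)U\big(Z,(\psi_e(y_{J(e)},\tilde\omega_e))_e\big)\right].
\]
For fixed $\eta,$ both $y_{J(e)}$ and $\tilde\omega_e$ are Borel functions of $\zeta_{\le J(e)}.$ By \eqref{eq:s2}, the right-hand side is at most $\beta\,\E g(\zeta_\emptyset).$ The left-hand side equals $\E\big[g(\zeta_\emptyset)\,w[\pi^{\zeta_\emptyset}|\psi]\big],$ because $\zeta_\emptyset$ is independent of $(y_k,\omega_k)_{k\in\bar K}.$ Since $g$ is an arbitrary nonnegative continuous function,
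\begin{equation}\label{eq:s3}
w[\pi^z|\psi]\le\beta\quad\text{for almost all }z.
\end{equation}

\textit{Step 4: the choice of $z.$} Give the set of fully tagged strategies of player $i$ the topology of convergence in probability at every node. This space is separable, and $\psi\mapsto w[\pi^z|\psi]$ is continuous on it for every $z.$ Choose $z$ such that \eqref{eq:s1} and \eqref{eq:s3} hold for all $i,$ all $w$ from a countable dense subset of $\C(\HH),$ and all $\psi$ from a countable dense set. The quantities $w[\,\cdot\,]$ and $\beta$ are 1-Lipschitz in $w$ for the supremum norm. Hence $\pi^z$ satisfies (a), and it satisfies \eqref{eq:br} with the supremum on the left taken over all fully tagged strategies.

Finally, the variable $u^i,$ its tag, and the tags of the unshared signals visible to player $i$ are used by no other player. Let her generate all of them from her private uniform variable. This turns $\pi^z$ into a tagged profile $\hat\pi$ with $L(\hat\pi)=L(\pi^z)$ and $L(\hat\pi|\psi)=L(\pi^z|\psi)$ for all $i$ and $\psi\in\hat\Pi^i.$\hfill$\Box$

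\medskip
The next lemma connects the game with reference laws. This is where semi-uniform Feller continuity is used. Let Assumptions~\ref{A1} and \ref{A2} hold. Choose $\mu_t$ that charges every point of $\M_t.$ For $k\in K_0,$ let $\lambda_k$ be the law of $y_k$ under $P_0.$ For $t\ge1,$ take a dense sequence $\{s_l\}_{l\ge1}$ in $\X_{t-1}\times\A_{t-1},$ and for $k\in K_t$ let $\lambda_k$ be the mixture, with the weights $2^{-l},$ of the laws of $y_k$ under $P_t(\,\cdot\,|s_l).$ These reference measures are used in the proofs of Theorems~\ref{th:main} and \ref{th:closure}.

\begin{lemma}\label{lem:red}
{\rm(i)} If $\pi^{(n)}$ and $\pi$ are tagged profiles and $L(\pi^{(n)})\to L(\pi)$ weakly, then the outcomes of $\pi^{(n)}$ converge weakly to the outcome of $\pi.$

{\rm(ii)} For each player $i$ and each $\eps>0$ there exists $w\in\C(\HH)$ such that $|v^i(\pi)-w[\pi]|\le\eps$ for all tagged profiles $\pi.$
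\end{lemma}
\underline{Proof.} Let $\nu_t:=\mu_t\otimes\bigotimes_{k\in K_t}\lambda_k.$ By Assumption~\ref{A2}(ii), this measure dominates the law of $o_t$ under $P_0$ for $t=0,$ and under each $P_t(\,\cdot\,|s_l)$ for $t\ge1.$ By Definition~\ref{def:suf} with $f\equiv1,$ it dominates this law under every $P_t(\,\cdot\,|x,a).$ Taking a jointly measurable density \cite[Theorem~V.58]{DM} and a jointly measurable disintegration \cite[Proposition~7.27]{BS}, we obtain Borel kernels $R_t,$ whose values are finite measures, such that
\[
P_t(dx',do|x,a)=R_t(dx'|x,a,o)\,\nu_t(do).
\]
For $h=(o_s,a_s)_{s\ge0}\in\HH$ define the measure
\[
\rho_t(dx_0,\ldots,dx_t|h):=R_0(dx_0|o_0)\prod_{s=1}^tR_s(dx_s|x_{s-1},a_{s-1},o_s).
\]
Under a tagged profile $\pi,$ the law of $(x_s,o_s,a_s)_{s\le t}$ is the corresponding marginal of
\begin{equation}\label{eq:law}
\rho_t(dx_0,\ldots,dx_t|h)\,L(\pi)(dh).
\end{equation}
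Indeed, when all $u^i$ and $\omega_k$ are fixed, the actions are functions of the observations, and this follows from the definition of the process and Fubini's theorem. It remains to integrate over $u^i$ and $\omega_k.$

Let $\Gamma$ be the set of all $\gamma\in\P(\HH)$ under which, for every $t,$ the observation $o_t$ has the law $\nu_t$ and is independent of $(o_s,a_s)_{s<t}.$ This set is closed, hence compact, and it contains all $L(\pi).$ Integrating successively over $o_t,\ldots,o_0,$ we see that $\rho_t(\,\cdot\,|h)\gamma(dh)$ is a probability measure for every $\gamma\in\Gamma.$

Let $\mathcal W$ be the set of Borel functions on $\HH$ that can be approximated by elements of $\C(\HH)$ in the seminorm
\[
\|\varphi\|_\Gamma:=\sup_{\gamma\in\Gamma}\int|\varphi|\,d\gamma .
\]
It is a linear space closed in this seminorm and stable under multiplication by elements of $\C(\HH).$ For $\varphi\in\mathcal W,$ the function $\gamma\mapsto\int\varphi\,d\gamma$ is continuous on $\Gamma.$ For $f_s\in\C(\X_s)$ with $|f_s|\le1,$ $s\le t,$ put
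\[
\rho_t^{f_0,\ldots,f_t}(h):=\int f_0(x_0)\cdots f_t(x_t)\,\rho_t(dx_0,\ldots,dx_t|h).
\]
Here and below, such integrals converge absolutely outside a set that is null for all $\gamma\in\Gamma,$ and on this set we define them to be zero. We prove by induction that
\begin{equation}\label{eq:W}
\rho_t^{f_0,\ldots,f_t}\in\mathcal W\quad\text{for all such }f_0,\ldots,f_t.
\end{equation}
For $t=0$ this holds because $\C(\OO_0)$ is dense in $L^1(\nu_0).$

Let \eqref{eq:W} hold for some $t.$ Let $F$ be a Borel function on $\X_t\times\A_t\times\OO_{t+1}$ such that the mapping $(x,a)\mapsto F(x,a,\cdot)\in L^1(\nu_{t+1})$ is continuous and bounded in norm by a constant $M.$ We claim that
\begin{equation}\label{eq:F}
\varphi(h):=\int f_0(x_0)\cdots f_t(x_t)F(x_t,a_t,o_{t+1})\,\rho_t(dx_0,\ldots,dx_t|h)\ \text{ belongs to }\mathcal W.
\end{equation}
Since $\A_t$ is compact, $x\mapsto F(x,\cdot,\cdot)$ is a continuous mapping into the Banach space of continuous $L^1(\nu_{t+1})$-valued functions on $\A_t.$ The set $\C(\A_t\times\OO_{t+1})$ is dense in this space. Therefore, for $\delta>0$ there are a countable continuous partition of unity $\{p_l\}$ on $\X_t$ and functions $w_l\in\C(\A_t\times\OO_{t+1})$ such that
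\[
\|F(x,a,\cdot)-w_l(a,\cdot)\|_{L^1}\le\delta\quad\text{for all }a\text{ whenever }p_l(x)>0.
\]
With $\theta_n:=1-\sum_{l\le n}p_l,$ it follows that, for all $(x,a),$
\[
\Big\|F(x,a,\cdot)-\sum_{l\le n}p_l(x)w_l(a,\cdot)\Big\|_{L^1}\le\delta+M\theta_n(x).
\]
Under $\gamma\in\Gamma,$ the observation $o_{t+1}$ has the law $\nu_{t+1}$ and is independent of $(o_s,a_s)_{s\le t}.$ Integrating over it first, we get
\[
\Big\|\varphi-\sum_{l\le n}w_l(a_t,o_{t+1})\,\rho_t^{f_0,\ldots,f_{t-1},f_tp_l}\Big\|_\Gamma
\le\delta+M\sup_{\gamma\in\Gamma}\int\rho_t^{1,\ldots,1,\theta_n}\,d\gamma .
\]
By \eqref{eq:W}, the sum on the left belongs to $\mathcal W,$ and the integrals on the right are continuous in $\gamma.$ They decrease to zero as $n\to\infty,$ and by Dini's theorem the convergence is uniform on $\Gamma.$ Since $\delta$ is arbitrary, \eqref{eq:F} is proved.

Now take $F(x,a,o):=\int f_{t+1}(x')R_{t+1}(dx'|x,a,o).$ This is the density with respect to $\nu_{t+1}$ of the signed measure from Definition~\ref{def:suf} for the kernel $P_{t+1}$ and the function $f_{t+1}.$ Its continuity in $L^1(\nu_{t+1})$ is exactly what Assumption~\ref{A2}(i) states. So \eqref{eq:F} gives \eqref{eq:W} for $t+1,$ and the induction is complete.

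(i) By \eqref{eq:law} and \eqref{eq:W}, the expectations of the products $g(a_0,\ldots,a_t)f_0(x_0)\cdots f_t(x_t)$ of bounded continuous functions converge. Embed each $\X_s$ homeomorphically into a compact metric space. By the Stone--Weierstrass theorem, the outcomes converge weakly on the resulting compact product. All of them, including the limit, are concentrated on $\prod_t(\X_t\times\A_t).$ By the portmanteau theorem for open sets, they converge weakly on this subspace.

(ii) Apply \eqref{eq:F} with $F(x,a,o):=r^i_t(x,a)$ and $f_s\equiv1.$ By \eqref{eq:law}, there is $\varphi_t\in\mathcal W$ such that $\E^\pi r^i_t(x_t,a_t)=\int\varphi_t\,dL(\pi)$ for all $\pi.$ Choose $t_0$ with $\sum_{t>t_0}\sup|r^i_t|\le\eps/2,$ and choose $w\in\C(\HH)$ with $\|w-\sum_{t\le t_0}\varphi_t\|_\Gamma\le\eps/2.$\hfill$\Box$

\medskip
For $k\in K$ and $n\ge1,$ fix a finite-valued Borel mapping $q^{(n)}_k:\Y_k\to\Y_k$ that moves each point by at most $1/n.$ For $w\in\C(\HH),$ let $w_n$ be the function obtained from $w$ by substituting $q^{(n)}_k(y_k)$ for every $y_k.$ Since $w$ is uniformly continuous, $w_n\to w$ uniformly on $\HH.$

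\medskip
\underline{Proof of Theorem~\ref{th:main}.} \textit{Approximate equilibria.} Fix $\eps>0.$ By Lemma~\ref{lem:red}(ii), there are $w^1,\ldots,w^N\in\C(\HH)$ and $n$ such that $|v^i(\pi)-w^i_n[\pi]|\le\eps/2$ for all $i$ and $\pi.$ Call a strategy \emph{coarse} if it does not use $u^i$ and depends on the signals only through the values $q^{(n)}_k(y_k).$ The coarse strategies of a player form a countable product of compact metric spaces. The payoffs $w^i_n[\,\cdot\,]$ are continuous on coarse profiles by the bounded convergence theorem. By Glicksberg's theorem \cite{Gl}, a game with compact metric strategy sets and continuous payoffs has an equilibrium in mixed strategies. Implementing these mixed strategies by means of $u^1,\ldots,u^N,$ we obtain a profile $\pi.$

Let $\psi\in\Pi^i.$ Under the reference measures, sample $\tilde y_k$ from the conditional law of $y_k$ given $q^{(n)}_k(y_k)$ by means of new independent uniform variables $\eta_k.$ The function $w^i_n$ and the strategies of the other players depend on the signals only through $q^{(n)}_k(y_k).$ Hence $w^i_n[\pi|\psi]$ does not change if $\psi$ is applied to $\tilde y_k$ instead of $y_k.$ For fixed $u^i$ and $(\eta_k),$ the modified strategy is coarse. Thus $w^i_n[\pi|\psi]\le w^i_n[\pi],$ and $\pi$ is an $\eps$-equilibrium of $G.$

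\textit{Exact equilibria.} Let $\pi^{(n)}$ be any $\eps_n$-equilibria of $G$ with $\eps_n\to0.$ Take a subsequence and a tagged profile $\hat\pi$ as in Theorem~\ref{th:lim}. Fix a player $i,$ a strategy $\psi\in\hat\Pi^i,$ and $\eps>0,$ and let $w$ be as in Lemma~\ref{lem:red}(ii). Then
\begin{align*}
v^i(\hat\pi|\psi)&\le w[\hat\pi|\psi]+\eps\le\liminf_{n\to\infty}\sup_{\psi'\in\Pi^i}v^i(\pi^{(n)}|\psi')+2\eps\\
&\le\liminf_{n\to\infty}v^i(\pi^{(n)})+2\eps\le w[\hat\pi]+3\eps\le v^i(\hat\pi)+4\eps,
\end{align*}
where the second inequality follows from Theorem~\ref{th:lim}(b), the third from $\eps_n\to0,$ and the fourth from Theorem~\ref{th:lim}(a). Since $\eps$ is arbitrary, $\hat\pi$ is a Nash equilibrium of $\hat G.$\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:closure}.} (i) The second part of the previous proof gives a subsequence and a Nash equilibrium $\hat\pi$ of $\hat G$ such that $L(\pi^{(n)})\to L(\hat\pi).$ The outcomes converge by Lemma~\ref{lem:red}(i).

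(ii) Let $\hat\pi$ be a Nash equilibrium of $\hat G,$ and fix $n.$ For a shared signal $y_k,$ the measure $\lambda_k$ is atomless. Any two atomless probability measures on Borel spaces are related by a Borel isomorphism \cite[Theorem~17.41]{Ke}. So, for each level set $C$ of $q^{(n)}_k$ with $\lambda_k(C)>0,$ there is a Borel isomorphism of $C$ onto $C\times[0,1]$ that carries $\lambda_k$ to the product of $\lambda_k$ and the Lebesgue measure. Together, these mappings define a measure-preserving mapping $\tau^{(n)}_k:\Y_k\to\Y_k\times[0,1]$ that, outside null sets, is invertible and preserves the value of $q^{(n)}_k.$

For a tagged strategy or profile $\pi,$ let $\pi\circ\tau^{(n)}$ be the untagged one obtained by substituting $\tau^{(n)}_k(y_k)$ for $(y_k,\omega_k)$ for all shared signals. Then $w_n[\pi\circ\tau^{(n)}]=w_n[\pi]$ for all $w\in\C(\HH)$ and all tagged profiles $\pi.$ Consequently,
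\begin{equation}\label{eq:iso}
\sup_\pi\big|w[\pi\circ\tau^{(n)}]-w[\pi]\big|\le2\sup|w-w_n|\to0\quad\text{as }n\to\infty.
\end{equation}
Put $\pi^{(n)}:=\hat\pi\circ\tau^{(n)}.$ By \eqref{eq:iso} and Lemma~\ref{lem:red}(i), the outcomes of $\pi^{(n)}$ converge weakly to the outcome of $\hat\pi.$ By \eqref{eq:iso} and Lemma~\ref{lem:red}(ii),
\[
\delta_n:=\max_i\sup_\pi\big|v^i(\pi\circ\tau^{(n)})-v^i(\pi)\big|\to0 .
\]
Since the mappings $\tau^{(n)}_k$ are invertible, every $\psi\in\Pi^i$ coincides, almost everywhere for the reference measures, with $\psi'\circ\tau^{(n)}$ for some $\psi'\in\hat\Pi^i.$ By \eqref{eq:law}, payoffs depend only on reference laws. Therefore,
\[
v^i(\pi^{(n)}|\psi)\le v^i(\hat\pi|\psi')+\delta_n\le v^i(\hat\pi)+\delta_n\le v^i(\pi^{(n)})+2\delta_n,
\]
and $\pi^{(n)}$ is a $2\delta_n$-equilibrium of $G.$\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:nec}.} Let $\|\cdot\|$ denote the total variation norm of a signed measure, that is, the supremum of its integrals of Borel functions with values $\pm1.$

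(a) $\Rightarrow$ (b). Assumption~\ref{A2}(ii) holds because there is at most one signal per epoch. To verify Assumption~\ref{A2}(i), let $z_n\to z$ in $\X_{t-1}\times\A_{t-1},$ let $f\in\C(\X_t),$ and put $g:=f(z,\cdot)\in\C(\S_1).$ The norm of $(P_t)_f(\,\cdot\,|z_n)-(P_t)_f(\,\cdot\,|z)$ is at most
\[
\int|f(z_n,s_1)-g(s_1)|\,\Psi(ds_1,ds_2|F_t(z_n))+\big\|\Psi_g(\,\cdot\,|F_t(z_n))-\Psi_g(\,\cdot\,|F_t(z))\big\|.
\]
The second term tends to zero by (a). The first term is the integral of the bounded continuous function $|f(z',s_1)-g(s_1)|$ with respect to the product of $\delta_{z_n}(dz')$ and the $\S_1$-marginal of $\Psi(\,\cdot\,|F_t(z_n)).$ By (a), these products converge weakly to a measure concentrated on $\{z'=z\},$ where the function vanishes. So the first term also tends to zero, and Theorem~\ref{th:main} applies.

(b) $\Rightarrow$ (c). With one player no signal is shared, and a Nash equilibrium is an optimal strategy.

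(c) $\Rightarrow$ (a). Suppose that $\Psi$ is not semi-uniform Feller. Then there are $f\in\C(\S_1),$ a point $s\in\S_3,$ and distinct points $s^{(n)}\ne s$ converging to $s$ such that
\[
\delta_n:=\big\|\Psi_f(\,\cdot\,|s^{(n)})-\Psi_f(\,\cdot\,|s)\big\|\to\delta>0 .
\]
Consider the following one-player game driven by $\Psi.$ The state $x_0$ equals $1$ or $-1$ with equal probabilities, $K_0=\emptyset,$ and every later signal is visible from the epoch at which it is generated. Let $\A_0:=\{s,s^{(1)},s^{(2)},\ldots\}$ and $\A_1:=\{-1,1\}.$ Put $F_1(1,a_0):=a_0$ and $F_1(-1,a_0):=s.$ The rewards are
\[
r_0(x_0,s):=0,\qquad r_0(x_0,s^{(n)}):=-|\delta_n-\delta|-1/n,\qquad r_1((x_0,a_0,s_1),a_1):=2x_0a_1f(s_1).
\]
For $t\ge2,$ let $\A_t$ be a singleton, $F_t\equiv s,$ and $r_t\equiv0.$ Assumption~\ref{A1} holds.

If the player chooses $a_0$ and then $a_1=b(o_1),$ her expected reward at epoch 1 is
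\[
\int b(o)\left[\Psi_f(do|a_0)-\Psi_f(do|s)\right].
\]
Its maximum over $b$ is $\|\Psi_f(\,\cdot\,|a_0)-\Psi_f(\,\cdot\,|s)\|.$ The best total payoff is thus $0$ after $a_0=s,$ and it is $\delta_n-|\delta_n-\delta|-1/n$ after $a_0=s^{(n)}.$ All these numbers are smaller than $\delta,$ and their supremum is $\delta.$ Conditioning on the private variable $u^1$ shows that every strategy has a payoff smaller than $\delta.$ Hence there is no optimal strategy.\hfill$\Box$

\end{document}
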